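# Lowering the Minimal Variance of an Interconnected SDE – Scalar PDE System through Its In-Domain Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear Stochastic Differential Equation (SDE) is actuated through a $2\times2$ hyperbolic Partial Differential Equation (PDE), no boundary controller can bring its variance below a known floor. We ask how far the in-domain couplings can lower this floor when their energy is at most $E$, as $E\to\infty$. We assume a constant additive scalar noise and a generic nondegeneracy condition. For couplings with a fixed positive ratio, the best floor converges to an ideal value, which is zero for a scalar SDE. The gap is $K(\log E-\log\log E+O(1))^2/E$, with $K$ explicit. Two independent couplings gain at most a factor of order $(\log\log E)^2$. For a fixed negative ratio and a strictly dissipative reflection, the gap does not close. If the reflection is lossless and the SDE is scalar, it closes exactly when a sign condition holds, at the rate $E^{-1/2}$ and with an explicit constant.

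## I. Introduction

Hyperbolic PDEs connected to finite-dimensional systems describe actuation through drill strings, cables and heat exchangers. Backstepping stabilizes such interconnections by mapping the PDE into pure transport [6], [7]. In that approach, the in-domain couplings are a source of instability that the controller must cancel.

When the finite-dimensional system is noisy, transport also limits performance. An input delay $h$ imposes a minimal variance, because the controller cannot react to the last $h$ units of noise [3]. Velho, Auriol, Bonalli and Boussaada [1] extended this bound to a PDE and an SDE coupled in both directions. Their formula has an additional term, due to noise that enters the PDE and is scattered back to the SDE. They later treated $n+m$ equations and showed that the bound can be approached at a terminal time [2]. Parabolic actuators are studied in [4], [5]. In all these works the PDE is given.

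The scattered noise, which we call the *echo*, reaches the SDE before any control can. It could therefore be useful, and we ask: **how much of the minimal variance can couplings of a given energy remove?** To our knowledge, this question has not been considered. For constant noise, and under the generic Assumption (A) below, we give three answers.

- For couplings with a fixed positive ratio, we find the optimal floor at large energy, with its exact constant and its first correction (Theorem 3). For a scalar SDE it tends to zero, however long the delay and however unstable the drift.
- For two independent couplings, we determine the rate up to a factor $(\log\log E)^2$ (Theorem 7).
- For a fixed negative ratio, the PDE is lossless. With a strictly dissipative reflection, a positive gap remains at every energy. With a lossless reflection and a scalar SDE, we find when the gap closes and the sharp rate at which it does (Theorem 9).

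Several of our tools are classical. The PDE is a Zakharov–Shabat system [8]. Energy formulas and the synthesis of potentials from rational reflection data are known in pulse design [9], [10] and in layer stripping [11], and Lemma 8 is a version of these results. Lemmas 5 and 6 are modeled on the sensitivity and complementary sensitivity integrals [12], [13], and on the positive sum rules of [14]. Bode [12] studied the related trade-off between gain and bandwidth, and [15] treats tracking with limited *input* energy. Here the constraint bears on a coefficient of the PDE, which enters the response nonlinearly and may destabilize it.

Section II states the problem and Section III reduces it to a scattering problem. Section IV gives the main theorem and the lower bounds. Section V constructs the couplings and treats the lossless case. Section VI gives an example.

## II. Problem formulation

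### A. Notations

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for $L^2$ norms, and $\hat f$ for the Laplace transform. The positive and negative parts of $U$ are $U^\pm$.

The notation $F_1\equiv_t F_2$ means that, on some right half-plane, $F_1-F_2$ is the transform of a function that vanishes on $(0,t)$ and is square integrable against an exponential weight. This relation is preserved under multiplication by a function that is bounded and analytic on a right half-plane.

We use the Paley–Wiener theorem and the Poisson inequality [16]. The latter states that if $U$ is subharmonic and bounded above on $\operatorname{Re}s\ge\delta$, then

$$U(\delta+x)\le\frac1\pi\int_{\mathbb R}\frac{x\,U(\delta+i\omega)}{x^2+\omega^2}\,d\omega,\qquad x>0.\tag{1}$$

The energy $E$ is large, and we set $L\triangleq\log E$ and $\Lambda\triangleq L-\log L$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend neither on $E$ nor on the coupling profiles.

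### B. Control system

The system of [1] is

$$\begin{cases}dX=(AX+Bv(t,0))\,dt+\sigma\,dW_t,\\ u_t+\lambda u_x=\eta^+(x)v,\qquad v_t-\mu v_x=\eta^-(x)u,\\ u(t,0)=qv(t,0)+MX(t),\qquad v(t,1)=\rho u(t,1)+V_{in}(t).\end{cases}\tag{2}$$

Here $X\in\mathbb R^n$, $x\in[0,1]$, $\lambda,\mu>0$, $q\ne0$ and $|\rho q|<1$. The couplings $\eta^\pm$ are real and continuous, and $W$ is a scalar Wiener process. We take $B\neq0$ and $\sigma\in\mathbb R^n$ constant, and set $h\triangleq1/\mu$.

By [1, Lemma 4], for every adapted control and every $t\ge h$, the variance $\mathbb E|X(t)-\mathbb EX(t)|^2$ is at least

$$V_{\min}\triangleq\int_0^h|\xi(t)|^2dt,\qquad \dot\xi=A\xi+B\nu,\quad\xi(0)=\sigma.\tag{3}$$

In this formula $\nu(t)=\gamma_\beta(\mu t)\sigma$, where $\gamma_\beta$ is a backstepping kernel of [1]. If $(A,B)$ is controllable, $V_{\min}$ is the infimum of the variance at any given time larger than $h$ [2, Theorem 4.5].

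We will not need the kernels. Consider the *free response* of (2), with no noise, $V_{in}=0$, $X(0)=\sigma$ and zero initial PDE state. The leftward state of the target system of [1] then starts from $\gamma_\beta(x)\sigma$ and is transported to $x=0$. Hence $(\xi,\nu)=(X,v(\cdot,0))$ on $(0,h)$. We use this equality to define $\xi$ and the echo $\nu$ for all $t\ge0$.

### C. Objective and approach overview

Let $\tau\triangleq1/\lambda+1/\mu$. In the round-trip coordinate $y=\tau x\in[0,\tau]$, define

$$\kappa^+(y)\triangleq\frac{\eta^+(x)}{\lambda\tau},\qquad\kappa^-(y)\triangleq\frac{\eta^-(x)}{\mu\tau}.$$

With all other parameters fixed, we study

$$\mathcal V_\theta(E)\triangleq\inf\{V_{\min}:\ \kappa^-=\kappa,\ \kappa^+=\theta\kappa,\ \|\kappa\|^2\le E\},$$

$$\mathcal V(E)\triangleq\inf\{V_{\min}:\ \|\kappa^+\|^2\le E,\ \|\kappa^-\|^2\le E\}.$$

In the first problem, a single spatial profile sets both couplings, in a fixed ratio $\theta$. We write $D\triangleq q^2+\theta$. The argument has four steps.

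1. A good echo must approximate an impulse at time zero.
2. This requires a large gain over a wide frequency band.
3. Two integral inequalities charge the gain inside the band to the energy, and the attenuation outside it to the variance.
4. A ratio of Butterworth polynomials asymptotically saturates both inequalities, and we realize it by smooth couplings.

## III. Scattering transformation for system simplification

### A. The ideal echo

Following Goh's transformation [17], let $w(t)\triangleq\int_0^t\nu$. Integration by parts gives $\xi=e^{At}\sigma+\mathcal Tw$, where

$$(\mathcal Tw)(t)\triangleq Bw(t)+\int_0^te^{A(t-t')}AB\,w(t')\,dt'.$$

**Lemma 1.** *The functional $\|e^{At}\sigma+\mathcal Tw\|^2$ has a unique minimizer $w_*\in L^2(0,h)$. If $V_*$ denotes its minimum, then*

$$V_{\min}=V_*+\|\mathcal T(w-w_*)\|^2_{L^2(0,h)}.\tag{4}$$

*The function $w_*$ extends to $[0,\infty)$ with a strictly proper rational transform. The number $w_0\triangleq w_*(0)$ is a nonzero linear function of $\sigma$. If $\sigma$ is parallel to $B$, then $V_*=0$ and $Bw_0=-\sigma$.*

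*Proof.* The operator $B^\top\mathcal T$ is $|B|^2$ times the identity plus a Volterra operator, so it is invertible. Hence $\mathcal T$ is bounded below, and orthogonal projection gives $w_*$ and (4).

Let $\dot z=Az+ABw_*$ with $z(0)=\sigma$, and $-\dot\zeta=A^\top\zeta+z+Bw_*$ with $\zeta(h)=0$. The normal equation reads $|B|^2w_*=-B^\top(z+A^\top\zeta)$. Thus $(z,\zeta)$ solves a homogeneous linear ODE with constant coefficients, which gives the extension.

Finally, $w_*$ is linear in $\sigma$. Since $\mathcal T1=e^{At}B$, we have $w_*=-1$ and $V_*=0$ when $\sigma=B$. ∎

The number $V_*$ is the infimum of (3) over all signals $\nu$. For the rest of the paper we make the following assumption.

**Assumption (A).** *We have $w_0\ne0$, and $MA^{p-1}\sigma\ne0$ for some $p\ge1$. We take $p$ minimal.*

If $M\ne0$, this holds with $p=1$ for every $\sigma$ outside two hyperplanes. For $n=1$ it just says $M\sigma\ne0$.

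### B. A Zakharov–Shabat system

Let $P(s)\triangleq M(sI-A)^{-1}B$ and $Y(s)\triangleq M(sI-A)^{-1}\sigma$, so that $Y$ has relative degree $p$. Consider

$$a_y=\kappa^+b,\qquad b_y=sb-\kappa^-a,\qquad y\in[0,h].\tag{5}$$

**Lemma 2.** *Let $(a,b)$ solve (5), with values at $y=0$ and $y=h$ that are bounded and analytic on a right half-plane. At $y=0$, set $S\triangleq a-(q+P)b$. Then*

$$a\hat\nu-b\,(q\hat\nu+M\hat\xi)=S\hat\nu-bY\equiv_h0.$$

*Proof.* The free response is exponentially bounded and vanishes for $t<x/\lambda$. Hence $(\tilde u,\tilde v)\triangleq e^{sx/\lambda}(\hat u,\hat v)$ is the transform of a causal function for each $x$. By (2), it solves (5).

The Wronskian $a\tilde v-b\tilde u$ is proportional to $e^{sy}$. Its value at $y=0$ is therefore $e^{-sh}$ times the transform of a causal function. At $y=0$ we have $\tilde v=\hat\nu$ and $\tilde u=q\hat\nu+M\hat\xi=(q+P)\hat\nu+Y$. ∎

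The *Jost solution* of (5) is the one with $(a,b)=(1,0)$ at $y=h$. It is entire in $s$ and satisfies

$$b(y)=\int_y^he^{-s(y'-y)}\kappa^-a\,dy',\qquad a(y)=1-\int_y^h\kappa^+b\,dy'.\tag{6}$$

For $\operatorname{Re}s>0$, completing a square gives

$$\partial_y(|a|^2+|b|^2)\ge-\frac{(\kappa^+-\kappa^-)^2}{2\operatorname{Re}s}|a|^2.$$

By Gronwall's lemma,

$$|a|^2+|b|^2\le\exp\frac{\|\kappa^+-\kappa^-\|^2}{2\operatorname{Re}s}.\tag{7}$$

When $\kappa^+=\theta\kappa^-$, every solution of (5) also satisfies

$$\partial_y(|a|^2+\theta|b|^2)=2\theta\operatorname{Re}s\,|b|^2.\tag{8}$$

The space variable is $y$ from now on, and $x$ denotes a positive real number.

## IV. Study of the echo: a sharp law and lower bounds on the variance

**Theorem 3.** *Assume (A) and let $\theta>0$. As $E\to\infty$,*

$$\boxed{\ \mathcal V_\theta(E)=V_*+\frac{4p^2|Bw_0|^2}{\pi^2(q^2+\theta)}\cdot\frac{\big(\log E-\log\log E+O(1)\big)^2}{E}\ }$$

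*In particular, for $n=1$ and $M\sigma\neq0$,*

$$\mathcal V_\theta(E)\sim\frac{4\sigma^2}{\pi^2(q^2+\theta)}\,\frac{\log^2E}{E}.$$

We prove the lower bound here and the upper bound in Section V. In this section, $a,b,S$ refer to the Jost solution, at $y=0$ unless otherwise indicated.

### A. Reduction to the initial transient

Let $h'\triangleq E^{-1/2}$ and define

$$f\triangleq(1-w/w_0)\mathbf 1_{[0,h']},\qquad J\triangleq\|f\|^2,\qquad G(s)\triangleq1-s\hat f(s).$$

Since $f$ has compact support and bounded variation, $G$ is entire and bounded on $\operatorname{Re}s\ge0$. Thanks to this truncation, we need no stability assumption on the free response.

**Lemma 4.** *Suppose that $\|\kappa^\pm\|^2\le CE$ and $V_{\min}-V_*\le L^3/E$. Then*

$$|Bw_0|\sqrt J\le\sqrt{V_{\min}-V_*}+CE^{-3/4},\tag{9}$$

$$|SG|\le C(1+|b|)\,|s|^{-p}\quad\text{for }\operatorname{Re}s\ge2E^{4/5},\ |s|\le E^2.\tag{10}$$

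*Proof.* In $L^2(0,h')$ we have $\|\mathcal Te\|\ge(|B|-Ch')\|e\|$ for every $e$, and $\|w_*-w_0\|\le Ch'^{3/2}$. With (4), this gives (9).

The function $w_0(1-f)$ has transform $w_0G/s$ and equals $w$ on $(0,h')$. Lemma 2 therefore gives

$$\Xi\triangleq(w_0SG-bY)/s\equiv_{h'}0.$$

Let $\delta_0\triangleq E^{4/5}$. By (7) and (9), $\Xi$ belongs to the Hardy space $H^2$ of $\operatorname{Re}s>\delta_0$, with norm at most $\exp(CE^{1/5})$. By Paley–Wiener and uniqueness of the transform, $\Xi=\hat\psi$, where $\psi=0$ on $(0,h')$ and $\|e^{-\delta_0t}\psi\|\le\exp(CE^{1/5})$.

For $\operatorname{Re}s\ge2\delta_0$, Cauchy–Schwarz gives $|\Xi(s)|\le\exp(CE^{1/5}-E^{3/10})$. This is at most $|s|^{-p-1}$ when $|s|\le E^2$. Since $|Y|\le C|s|^{-p}$, we obtain (10). ∎

### B. Two integral inequalities

By (10), one of $S$ and $G$ must be small at each frequency in a wide range. The next lemma shows that making $S$ small costs energy.

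**Lemma 5.** *Let $\theta>0$, $\kappa^-=\kappa$, $\kappa^+=\theta\kappa$ and $\|\kappa\|^2\le E$. For $\delta\ge1+|A|$,*

$$\frac1\pi\int_{\mathbb R}\log^+\frac{c}{|S(\delta+i\omega)|}\,d\omega\le DE+C\sqrt E.$$

*Proof.* All frequency integrals are along $\operatorname{Re}s=\delta$. Suppose that $U$ is as in (1), that $U^+$ is integrable, and that $xU(x)\to-m$ as $x\to\infty$. Multiplying (1) by $x$ and using monotone convergence gives

$$\frac1\pi\int U^-\le m+\frac1\pi\int U^+.\tag{11}$$

By (8), $|a|^2+\theta|b|^2\le1$ for all $y$ when $\operatorname{Re}s\ge0$. Fix $\kappa$ and let $s=x\to\infty$. By (6), $xb(y)$ is bounded and tends to $\kappa(y)$ for $y<h$. Hence $x(1-a)\to\theta E_h$, where $E_h\triangleq\int_0^h\kappa^2\le E$. Applying (11) to $\log|a|^2\le-\theta|b|^2$ yields $\int|b|^2\le2\pi E$.

Now consider the subharmonic function

$$U\triangleq\frac\theta D\log|S|^2+\frac{q^2}D\log\Big|a+\frac\theta qb\Big|^2.$$

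The terms linear in $b$ cancel at order $1/x$, so $xU(x)\to-2\theta E_h$. The two weights sum to one, and

$$\frac\theta D|a-qb|^2+\frac{q^2}D\Big|a+\frac\theta qb\Big|^2=|a|^2+\theta|b|^2\le1.$$

Concavity of the logarithm gives $U\le C|P||b|$. By Cauchy–Schwarz, $\int U^+\le C\sqrt E$.

Since $a+\theta b/q$ is bounded, we also have $U^-\ge(2\theta/D)\log^+(c/|S|)$. We conclude by (11). ∎

Making $G$ small costs variance.

**Lemma 6.** *Under the hypotheses of Lemma 4, there is $\delta\in[2E^{4/5},E^{9/10}]$ such that*

$$\frac1\pi\int_{\mathbb R}\log^+\frac c{|G(\delta+i\omega)|}\,\frac{d\omega}{\delta^2+\omega^2}\le\Big(1+\frac CL\Big)J.$$

*Proof.* Hilbert's inequality [18] gives $\int_0^\infty\hat f(x)^2dx\le\pi J$. The interval in the statement has logarithmic length at least $cL$. It therefore contains a $\delta$ with $\delta\hat f(2\delta)^2\le CJ/L$. The number $\varepsilon\triangleq1-G(2\delta)=2\delta\hat f(2\delta)$ satisfies $\varepsilon^2\le C\delta J/L$, which tends to zero by (9).

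On $\operatorname{Re}s=\delta$, the Poisson kernel of the point $2\delta$ is $\delta/(\pi|s|^2)$. We integrate against it the identity

$$|G|^2-1-\log|G|^2=|s\hat f|^2+2\operatorname{Re}(G-1)-\log|G|^2.$$

By Plancherel's theorem, the Poisson formula and (1), the result is at most

$$2\delta J-2\varepsilon-2\log(1-\varepsilon)\le2\delta J+2\varepsilon^2\le2\delta J(1+C/L).$$

It remains to use $t^2-1-\log t^2\ge2\log^+(e^{-1/2}/t)$ for $t>0$. ∎

### C. Proof of the lower bound in Theorem 3

We may assume $V_{\min}-V_*\le L^3/E$. Take $\delta$ from Lemma 6 and set

$$\Omega\triangleq\frac{\pi DE}{2p\Lambda},\qquad I\triangleq\{\omega:\ \Omega/L\le|\omega|\le L\Omega\}.$$

Then $\log\Omega=\Lambda+O(1)$. For $s=\delta+i\omega$ with $\omega\in I$, we have $|s|^2\le(1+1/L)\omega^2$. Since $\theta|b|^2\le1$, (10) gives

$$\log^+\frac c{|S|}+\log^+\frac c{|G|}\ge p\log|\omega|-C.$$

Divide by $\max(\omega^2,\Omega^2)$ and integrate over $I$. Lemmas 5 and 6 yield

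$$\Big(1+\frac CL\Big)\Big(\frac{DE}{\Omega^2}+J\Big)\ge\frac1\pi\int_I\frac{p\log|\omega|-C}{\max(\omega^2,\Omega^2)}\,d\omega=\frac{4p\Lambda+O(1)}{\pi\Omega}.$$

Since $DE/\Omega^2=2p\Lambda/(\pi\Omega)$, we obtain

$$J\ge\frac{2p\Lambda-C}{\pi\Omega}\ge\frac{4p^2(\Lambda-C)^2}{\pi^2DE}.$$

Inequality (9) completes the proof. ∎

### D. Independent couplings

Lemma 5 uses the proportionality of the couplings. Without it, the rate changes very little.

**Theorem 7.** *Assume (A). For all large $E$,*

$$c\,\frac{\log^2E}{E\,(\log\log E)^2}\le\mathcal V(E)-V_*\le C\,\frac{\log^2E}E.$$

The proof is in the Appendix.

## V. Minimization of the variance through the design of the couplings

### A. Realizing a rational echo

For a real monic polynomial $\alpha$, let $R(\alpha)$ be the sum of $|\operatorname{Re}z|$ over its roots. For two such polynomials of equal degree, integrating factor by factor gives

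$$\frac1\pi\int_{\mathbb R}\log\Big|\frac{\alpha(i\omega)}{\chi(i\omega)}\Big|\,d\omega=R(\alpha)-R(\chi).\tag{12}$$

**Lemma 8.** *Let $\theta\ne0$. Let $a_0,b_0$ be real rational functions with $a_0(\infty)=1$, $b_0(\infty)=0$, and a real monic common denominator $\chi$. Set $Q\triangleq|a_0|^2+\theta|b_0|^2$ on the imaginary axis. If $\theta<0$, assume also that $Q>0$ and that $\chi$ and $\chi a_0$ are Hurwitz.*

*Then there is a smooth $\kappa$ such that (5), with $\kappa^-=\kappa$ and $\kappa^+=\theta\kappa$, has a solution that is proper rational in $s$ and equals $(a_0,b_0)$ at $y=0$. Moreover,*

$$\int_0^\infty\kappa^2\le\frac1\theta\Big[\frac1{2\pi}\int_{\mathbb R}\log Q\,d\omega-\lim_{s\to\infty}s(a_0-1)+2\sum_{\chi(z)=0}(\operatorname{Re}z)^+\Big].\tag{13}$$

*Proof.* Let $d=\deg\chi$. We seek a polynomial solution of (5) of the form

$$\alpha=s^d+\alpha_1(y)s^{d-1}+\cdots,\qquad\beta=\kappa(y)s^{d-1}+\cdots,$$

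where the coefficient of $s^{d-1}$ in $\beta$ defines $\kappa$. Since $s\beta-\kappa\alpha$ has degree less than $d$, (5) becomes a closed polynomial ODE for the coefficients. We start it from $(\chi a_0,\chi b_0)$.

Along the solution, $\alpha_1'=\theta\kappa^2$. By (8), $|\alpha|^2+\theta|\beta|^2=Q|\chi|^2$ on the imaginary axis. If $\theta>0$, (12) gives

$$\alpha_1\le R(\alpha)\le R(\chi)+\frac1{2\pi}\int\log Q.$$

If $\theta<0$, then $|\alpha|^2\ge Q|\chi|^2>0$ on the axis, so $\alpha$ remains Hurwitz. In that case $\alpha_1=R(\alpha)$ and the second inequality is reversed.

In both cases, subtract $\alpha_1(0)=\lim s(a_0-1)-\sum_{\chi(z)=0}\operatorname{Re}z$ and divide by $\theta$. This proves (13) on the interval of existence. Given $\kappa$, the ODE is affine in the coefficients, so this bound and Gronwall's lemma exclude blow-up. The required solution is $(\alpha,\beta)/\chi$. ∎

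### B. Proof of the upper bound in Theorem 3

**The filter.** Let $\mathcal B_N$ be the Butterworth polynomial, that is, the monic Hurwitz polynomial with $|\mathcal B_N(i\omega)|^2=1+\omega^{2N}$. Its roots lie on the unit circle, and

$$\mathcal B_N(s)=1+c_Ns+\dots+c_Ns^{N-1}+s^N,\qquad c_N=\frac1{\sin(\pi/2N)}=\frac{2N}\pi+O(1/N).$$

For large $\Omega$, put $N\triangleq\lceil\log^2\Omega\rceil$ and $\Omega_1\triangleq\Omega^{N/(N-p)}$. Define

$$H_0(s)\triangleq\frac{\mathcal B_{N-p}(s/\Omega_1)}{\mathcal B_N(s/\Omega)},\qquad\text{so that}\qquad|H_0(i\omega)|^2=\frac{1+\omega^{-2p}(\omega/\Omega)^{2N}}{1+(\omega/\Omega)^{2N}}.\tag{14}$$

The function $F\triangleq(s+1)^pH_0$ satisfies $|F(i\omega)|\ge1$, and $s(F-1)$ has a limit $m$ at infinity. By (12), $m=\frac1\pi\int\log|F|$. Expanding $\Omega_1/\Omega=\exp(p\log\Omega/(N-p))$ gives

$$m=p+c_{N-p}\Omega_1-c_N\Omega=\frac{2\Omega}\pi\big(p\log\Omega+O(1)\big),$$

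$$-H_0'(0)=\frac{c_N}\Omega-\frac{c_{N-p}}{\Omega_1}=\frac2{\pi\Omega}\big(p\log\Omega+O(1)\big).$$

By (A), the rational function $k_*\triangleq s\hat w_*/Y$ behaves like $k_0s^p$ at infinity, with $k_0\ne0$. Let $\gamma\triangleq q/D$ and

$$H\triangleq\frac{\Omega+\gamma s/k_0}{\Omega+s}\,H_0,\qquad k\triangleq H\,(k_*+\gamma)-\gamma.$$

Equivalently,

$$k+\gamma=\gamma FZ_1Z_2,\qquad Z_1\triangleq\frac{s+k_0\Omega/\gamma}{s+\Omega},\qquad Z_2\triangleq\frac{k_*+\gamma}{k_0(s+1)^p}.$$

The factor $Z_2$ does not depend on $\Omega$, and $k(\infty)=0$. We apply Lemma 8 with

$$a_0=1+(q+P)k,\qquad b_0=k,$$

taking for $\chi$ the monic product of the denominators of $H$, $k_*$ and $P$.

**The energy.** Since $H$ is stable, the sum in (13) is $O(1)$. Also, $\lim s(a_0-1)=q\gamma m+O(\Omega)$. On the imaginary axis, our choice of $\gamma$ gives

$$Q_0\triangleq|1+qk|^2+\theta|k|^2=\frac{q^2|FZ_1Z_2|^2+\theta}D\le\max(1,|FZ_1Z_2|^2).$$

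We have $\int\log^+|Z_1|=O(\Omega)$. We also have $\int\log^+|Z_2|<\infty$, because $|Z_2(i\omega)|^2=1+O(\omega^{-2})$ at infinity. Hence $\frac1{2\pi}\int\log Q_0\le m+O(\Omega)$.

Next, the triangle inequality gives

$$\log Q\le\log Q_0+2\log\big(1+|Pk|/\sqrt{Q_0}\big).$$

The function $FZ_1Z_2$ has $O(N)$ zeros and poles, all of modulus $O(\Omega)$. Since $Q_0\ge\max(\theta|k|^2,\theta/D)$, it follows that $|k|/\sqrt{Q_0}\le C\min(1,N\Omega/|\omega|)$. The last logarithm therefore has integral $O(\log\Omega)$. As $1-q\gamma=\theta/D$, (13) gives

$$\|\kappa\|^2\le\frac mD+C\Omega\le\frac{2\Omega}{\pi D}(p\log\Omega+C).\tag{15}$$

**The variance.** For this solution of (5) we have $S=1$, so Lemma 2 gives $\hat\nu\equiv_hkY$. Define $\phi$ by $\hat\phi=(1-H)/s$. Then

$$\hat w-\hat w_*\equiv_h-\hat\phi\,(s\hat w_*+\gamma Y).$$

The transfer function of $\mathcal T$ is $s(sI-A)^{-1}B$. Consequently, on $(0,h)$,

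$$\mathcal T(w-w_*)=-Bw_0\,\phi-\psi*\phi,$$

where $\psi$ is smooth and independent of $\Omega$.

By (14), $|H(i\omega)|^2-1\le C\omega^2/(\omega^2+\Omega^2)$. Dividing the Poisson formula for $1-H(x)$ by $x$ and letting $x\to0$ gives $\frac1\pi\int\omega^{-2}\operatorname{Re}(1-H)=-H'(0)$. Therefore

$$\|\phi\|^2=\frac1{2\pi}\int\frac{2\operatorname{Re}(1-H)+|H|^2-1}{\omega^2}\,d\omega\le-H_0'(0)+\frac C\Omega.$$

Moreover, $H(0)=1$, $|H|\le C$ on the axis, and $H$ has $O(N)$ zeros and poles, all of modulus at least $c\Omega$. Thus $|\hat\phi(i\omega)|\le CN/\Omega$, and $\|\psi*\phi\|_{L^2(0,h)}\le CN/\Omega$. By (4),

$$V_{\min}-V_*\le\frac{2|Bw_0|^2}{\pi\Omega}(p\log\Omega+C).\tag{16}$$

Finally, take $\Omega=\pi DE/(2p\Lambda+C_1)$ with $C_1$ large. Then (15) gives $\|\kappa\|^2\le E$, and (16) is the required bound. ∎

### C. Lossless PDEs

For $\theta<0$, the spatial integral of $u^2/\lambda+|\theta|v^2/\mu$ changes only through the boundaries. The reflection $u=qv$ adds the power $Dv^2$ to it. This reflection is thus strictly dissipative if $\theta<-q^2$, and lossless if $\theta=-q^2$.

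**Theorem 9.** *Assume (A).*

1. *If $\theta<-q^2$, then $\inf_E\mathcal V_\theta(E)>V_*$.*
2. *If $\theta=-q^2$, $n=1$ and $qMB>0$, then $\inf_E\mathcal V_\theta(E)>0$.*
3. *If $\theta=-q^2$, $n=1$ and $qMB<0$, then, as $E\to\infty$,*

$$\mathcal V_\theta(E)\sim\frac{3\pi}{5\sqrt5}\,\frac{\sigma^2}{\sqrt{|qMB|\,E}}.$$

*Proof.* By (8), the Jost solution satisfies $|a|^2-|\theta||b|^2\ge1$ for $\operatorname{Re}s\ge0$. Hence $r\triangleq b/a$ is analytic there, with $|\theta||r|^2<1$. Lemma 2 gives $\hat\nu\equiv_hr\,(q\hat\nu+M\hat\xi)$, and therefore

$$|\theta|\int_0^t\nu^2\le\int_0^t(q\nu+M\xi)^2,\qquad t\le h.\tag{17}$$

**Case 1.** Suppose that $V_{\min}\to V_*$ along a sequence of couplings. By (17), $\nu$ is bounded in $L^2(0,h)$, so $|w(t)|\le C\sqrt t$. By (4), $w\to w_*$ in $L^2(0,h)$. This forces $w_0=0$, which contradicts (A).

**Case 2.** Here (17) gives $\int_0^t2B\nu\xi\ge-(MB/q)\int_0^t\xi^2$. Hence $\xi(t)^2\ge\sigma^2-CV_{\min}$ on $[0,h]$. Integrating gives $V_{\min}\ge h\sigma^2/(1+Ch)$.

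**Case 3, lower bound.** Set

$$g\triangleq-\frac{MB}{2q}>0,\qquad\Omega^2\triangleq2gq^2E=|qMB|E,\qquad Z\triangleq\frac{1+qr}{1-qr},\qquad\Psi\triangleq\frac1{s+gZ}.$$

Both $Z$ and $\Psi$ have positive real part, and $Z\to1$ uniformly as $\operatorname{Re}s\to\infty$. By the Herglotz representation, $\Psi=\hat\phi$, where $\phi$ is the characteristic function of a symmetric probability measure $\varpi$.

Since $B\hat\nu\equiv_h-g(Z-1)\hat\xi$, we have $\xi=\sigma\phi+(A+g)\,\phi*\xi$ on $(0,h)$. With norms taken on that interval,

$$\big|\,\|\xi\|-|\sigma|\,\|\phi\|\,\big|\le C\|\phi\|\,\|\xi\|.\tag{18}$$

Thus $V_{\min}\sim\sigma^2\|\phi\|^2$ whenever either side tends to zero.

For real $s=x>0$, (5) gives $r_y=xr-\kappa(1+\theta r^2)$. With $\varrho\triangleq r/(1+\theta r^2)$, this implies

$$(r\varrho)_y=2x\varrho^2-2\kappa\varrho\ge-\frac{\kappa^2}{2x}.$$

Since $r=0$ at $y=h$, we get $(Z-1)^2/(4Z)=q^2r\varrho\le q^2E/(2x)$ at $y=0$. Hence $Z(x)\le2+2q^2E/x$, and

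$$\int\frac{x^2\omega^2}{x^2+\omega^2}\,d\varpi(\omega)=x^2\big(1-x\Psi(x)\big)\le xgZ(x)\le\Omega^2+2gx.$$

Take $x=E^{3/4}$. This inequality shows that the laws of $\omega/\Omega$ are tight as $E\to\infty$, and that every weak limit $\varpi_\infty$ has variance at most one. Along a convergent subsequence, Fatou's lemma and Plancherel's theorem give

$$\liminf\Omega\|\phi\|^2\ge\pi\int\varpi_\infty^2,$$

where the right side is infinite unless $\varpi_\infty$ has an $L^2$ density.

We finish with the classical extremal property of the parabolic density [19]. We have $\int(5-\omega^2)^+d\varpi_\infty\ge4$ and $\|(5-\omega^2)^+\|^2=80\sqrt5/3$. Cauchy–Schwarz gives $\int\varpi_\infty^2\ge3/(5\sqrt5)$, with equality for the density proportional to $(5-\omega^2)^+$.

**Case 3, upper bound.** For $j\ge2$, take the positive density proportional to $(1-\omega^2+\omega^{2j})/(1+\omega^{4j})$, and rescale it to a density $\varpi_j$ of unit variance. By dominated convergence, $\int\varpi_j^2\to3/(5\sqrt5)$.

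Let $\phi_j$ be its characteristic function. The transform $\hat\phi_j$ is rational and stable, has positive real part on $\operatorname{Re}s\ge0$, and equals $s^{-1}-s^{-3}+o(s^{-3})$ at infinity. Hence $\Gamma_j\triangleq1/\hat\phi_j-s$ is stable and $s\Gamma_j\to1$. The maximum principle gives $\operatorname{Re}\Gamma_j\ge0$ on $\operatorname{Re}s\ge0$.

Apply Lemma 8 with

$$Z=1+\frac\Omega g\,\Gamma_j(s/\Omega),\qquad a_0=\frac{Z+1}2,\qquad b_0=\frac{Z-1}{2q}.$$

Its hypotheses hold because $\operatorname{Re}Z\ge1$. Here $Q=\operatorname{Re}Z$ and $\lim s(a_0-1)=q^2E$, so (13) gives $\|\kappa\|^2\le E$.

Lemma 2 gives $\hat\nu\equiv_hb_0M\hat\xi$. Thus $\xi=\sigma\phi+A\,\phi*\xi$ on $(0,h)$, with $\phi(t)=\phi_j(\Omega t)$. As in (18), $\Omega V_{\min}\to\pi\sigma^2\int\varpi_j^2$. Letting $j\to\infty$ completes the proof. ∎

## VI. Example

We evaluate the formulas for the parameters simulated in [1]: $A=\sigma=0.6$, $B=M=\lambda=1$, $\mu=2$ and $q=0.25$. Without couplings, $V_{\min}=0.3(e^{0.6}-1)\approx0.247$. A budget $\|\eta^-\|^2\le\mathcal E$ corresponds to $E=\mathcal E/6$.

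| Couplings | $\theta$ | Best floor as $\mathcal E\to\infty$ |
|---|---|---|
| $\eta^+=\eta^-$, as in [1] | $2$ | $\approx0.424\,\log^2\mathcal E/\mathcal E$ |
| $\eta^+=-\eta^-$ | $-2$ | bounded away from $0$ |
| $\eta^+=-\eta^-/32$ | $-q^2$ | bounded away from $0$ |
| $\eta^+=-\eta^-/32$, with $M=-1$ | $-q^2$ | $\approx1.49/\sqrt{\mathcal E}$ |

All four systems have the same actuation delay.

## VII. Conclusion

The minimal variance of a PDE+SDE interconnection depends on the couplings as well as on the delay. Under Assumption (A), couplings with a fixed positive ratio bring it to the ideal value $V_*$ at the sharp rate $\log^2E/E$. In the lossless cases of Theorem 9, the rate is $E^{-1/2}$ or the gap does not close.

These results are asymptotic and concern only the floor (3). They do not bound the control effort or the variance of the PDE state, both of which may grow with $E$. We have not determined the sharp law for $-q^2<\theta\le0$, or for $\theta=-q^2$ with $n>1$. We also do not know whether the iterated logarithm in Theorem 7 can be removed.

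## Appendix – Proof of Theorem 7

The upper bound follows from Theorem 3 with $\theta=1$.

For the lower bound we use a weak Harnack inequality. If $\mathcal K$ is a compact subset of the open right half-plane and $U\le0$ is subharmonic on that half-plane, then

$$\iint_{\mathcal K}|U|\le C_{\mathcal K}\,x\,|U(x)|\qquad\text{for }x\ge C_{\mathcal K}.\tag{19}$$

To see this, apply (1) on each vertical line meeting $\mathcal K$. The kernel is at least $c/x$ on $\mathcal K$, and we integrate over the lines.

Fix a small $\varepsilon_0>0$ and put

$$\Omega\triangleq\frac{E\log^2L}{\varepsilon_0L},\qquad x_0\triangleq\frac\Omega{\varepsilon_0L},\qquad\mathcal D\triangleq\{s:\ |s-\Omega|\le\Omega/4\}.$$

The constants below do not depend on $\varepsilon_0$, provided that $E$ is large enough. Suppose that some admissible pair of couplings satisfies

$$V_{\min}-V_*\le\frac{|Bw_0|^2}{2x_0}=\frac{\varepsilon_0^2|Bw_0|^2L^2}{2E\log^2L}.$$

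By (9), $J\le1/x_0$. By (7) and (10), the Jost solution satisfies

$$\log|S|+\log|G|\le C+CE/\Omega-\log\Omega\le-L/2\quad\text{on }\mathcal D.\tag{20}$$

We now bound from below the area means of both terms over $\mathcal D$.

**First part: the mean of $\log|G|$.** Cauchy–Schwarz gives $|1-G|\le|s|\sqrt{J/(2\operatorname{Re}s)}$. Hence $U\triangleq\log|x_0G/(3s)|$ is nonpositive on $\operatorname{Re}s>x_0/2$, and $|U(x_0)|\le C$.

The map $z=\Omega/(s-x_0/2)$ sends this half-plane onto the right half-plane, and sends $x_0$ to $2\varepsilon_0L$. It sends $\mathcal D$ into a fixed compact set, with $|dz/ds|$ comparable to $1/\Omega$. Since $\log|G|\ge U$, (19) shows that the mean of $\log|G|$ over $\mathcal D$ is at least $-C\varepsilon_0L$.

**Second part: the mean of $\log|S|$.** Let $\zeta\triangleq s-1-|A|$ and $\varepsilon\triangleq1/\log L$. On the sector $|\arg\zeta|<\pi/(2+2\varepsilon)$, (7) gives

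$$\log|S|\le C+\frac E{\operatorname{Re}\zeta}\le C+C\varepsilon^{-2}E\operatorname{Re}\frac1\zeta.$$

Let $U\le0$ be $\log|S|$ minus the positive harmonic function on the right.

For real $s=x\ge E$, (6), (7) and Young's inequality give $|b|\le C\sqrt{E/x}$ and $|a-1|\le CE/x$. So $|S|\ge1/2$ at $\zeta=C_1E$ for a fixed large $C_1$, and $|U|\le C\varepsilon^{-2}$ at that point.

The map $z=(\zeta/\Omega)^{1+\varepsilon}$ sends the sector onto the right half-plane. It again sends $\mathcal D$ into a fixed compact set, with $|dz/ds|$ comparable to $1/\Omega$. The image of $\zeta=C_1E$ tends to infinity. It is at most $CE/\Omega$, because $C_1E/\Omega\le L$ and $L^\varepsilon=e$. By (19), the mean of $\log|S|$ over $\mathcal D$ is at least $-C\varepsilon^{-2}E/\Omega=-C\varepsilon_0L$.

Averaging (20) over $\mathcal D$ now gives $L/2\le C\varepsilon_0L$, which is false for small $\varepsilon_0$. This proves the lower bound. ∎
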